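\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\newcommand{\cP}{{\mathscr P}}
\newcommand{\cX}{{\mathscr X}}
\newcommand{\cY}{{\mathscr Y}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Information-geometrical characterization of the cost of\\ converting one finite statistical model into another}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Statistically equivalent models have the same Fisher metric and $\alpha$-connections, but not conversely. We obtain a converse by allowing the equivalence to have a cost. For two smooth models on finite sets with a common compact parameter region, we ask how many extra observations are needed to turn a sample from either model into $n$ observations from the other, with an error smaller than every power of $n$. The growth exponent of this number is $1$ if the Fisher metrics differ, and $2/3$ if the metrics agree but the $\alpha$-connections differ. If these all agree, it is $1/2$ unless two tensors formed from the embedding curvatures also agree, and then it is at most $2/5$. When the e-curvature is everywhere definite in some normal direction, this last exponent is $1/4$ or $0$, according to finitely many further invariants. A new characterization of the models statistically equivalent to probability simplexes follows.
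\end{abstract}

\section{An introductory example}

Consider two coins governed by the same unknown angle $\theta\in[\pi/12,\pi/6]$:
\[
p_\theta=(\cos^2\theta,\ \sin^2\theta),\qquad q_\theta=p_{\theta+\pi/4}.
\]
Both have Fisher information $4$. The third moments of their scores are $16\cot2\theta$ and $-16\tan2\theta$, so their $\alpha$-connections differ for $\alpha\ne0$.

Suppose that we toss the first coin $n+r$ times and wish to fabricate $n$ tosses of the second, almost perfectly and without knowing $\theta$. How large must $r$ be? Here is a heuristic answer. The third moment of a standardized estimator has to be changed by an amount of order $n^{-1/2}$. The $r$ spare tosses allow us to add noise of variance about $r/n$, and light-tailed noise of this size has third moment at most of order $(r/n)^{3/2}$. This suggests that $r$ is about $n^{2/3}$.

We shall prove that $2/3$ is the right exponent. More generally, it is the exponent precisely when two models have the same metric and different connections.

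\section{Statement of the main result}

Let $\cP(\cX)$ be the set of strictly positive distributions on a finite set $\cX$, and put $\cP_d=\cP(\{0,\dots,d\})$. Let $M=\{p_\theta\}\subset\cP(\cX)$ and $N=\{q_\theta\}\subset\cP(\cY)$ be given by $C^\infty$ embeddings of one open set $\Theta\subset\bR^d$. They are \emph{statistically equivalent} if one channel maps every $p_\theta$ to $q_\theta$ and another maps every $q_\theta$ to $p_\theta$.

Fix a nonempty compact set $K\subset\Theta$ which is the closure of its interior. The error of conversion with $r$ extra observations is Le Cam's deficiency
\[
\delta_{M\to N}(n,r):=\min_W\max_{\theta\in K}\|Wp_\theta^{n+r}-q_\theta^n\|_1,
\]
where powers denote product distributions and $W$ runs over the channels from $\cX^{n+r}$ to $\cY^n$. A sequence is \emph{negligible} if it is $O(n^{-L})$ for every $L$. We define the \emph{cost exponent} by
\[
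\beta:=\inf\bigl\{\gamma>0\ \big|\ \delta_{M\to N}(n,\lceil n^\gamma\rceil)\text{ and }\delta_{N\to M}(n,\lceil n^\gamma\rceil)\text{ are negligible}\bigr\}.
\]

For a string $I=i_1\cdots i_k$ of length $|I|=k\ge1$, write $\ell_I=\partial_{i_1}\cdots\partial_{i_k}\log p_\theta$. The Fisher metric and the $\alpha$-connections \cite{Chentsov,Amari} are
\[
g_{ij}=E_\theta[\ell_i\ell_j],\qquad
\Gamma^{(\alpha)}_{ij,k}=E_\theta\bigl[(\ell_{ij}+\tfrac{1-\alpha}{2}\ell_i\ell_j)\ell_k\bigr].
\]

\begin{theorem}\label{thm1}
For $M,N,K$ as above, the following are equivalent.
\begin{itemize}
\item[(i)] $M$ and $N$ have the same Fisher metric and the same $\alpha$-connections on $K$.
\item[(ii)] $\beta<2/3$.
\item[(iii)] $\beta\le1/2$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm1} is contained in a finer classification. Let $\Pi$ be the orthogonal projection of $L^2(p_\theta)$ onto the orthogonal complement of $1,\ell_1,\dots,\ell_d$. The embedding curvatures for the e- and m-connections are
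\[
H^{\rm e}_{ij}=\Pi\ell_{ij},\qquad H^{\rm m}_{ij}=\Pi(\ell_{ij}+\ell_i\ell_j).
\]
Consider four conditions, in which ``agree'' means that the values for $M$ and $N$ coincide throughout $K$.
\begin{itemize}
\item[(G1)] The Fisher metrics agree.
\item[(G2)] (G1) holds and the $\alpha$-connections agree for all $\alpha$.
\item[(G3)] (G2) holds, and the tensors $E_\theta[H^{\rm e}_{ij}H^{\rm e}_{kl}]$ and $E_\theta[H^{\rm e}_{ij}H^{\rm m}_{kl}]$ both agree.
\item[(G4)] (G3) holds, the $E_\theta[\ell_I]$ agree for $|I|=5$, and the ${\rm Cov}_\theta(\ell_I,\ell_J)$ agree for $|I|,|J|\le3$.
\end{itemize}
We call $M$ \emph{definitely curved} if for each $\theta\in K$ there is a function $e$ on $\cX$ for which the matrix $(E_\theta[eH^{\rm e}_{ij}])$ is positive definite. This holds whenever the $H^{\rm e}_{ij}$, $i\le j$, are linearly independent on $K$. For $d=1$ it says that Efron's curvature \cite{Efron} has no zero on $K$.

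\begin{theorem}\label{thm2}
For $M,N,K$ as above,
\[
\beta=\begin{cases}
1&\text{if (G1) fails},\\
2/3&\text{if (G1) holds and (G2) fails},\\
1/2&\text{if (G2) holds and (G3) fails}.
\end{cases}
\]
If (G3) holds then $\beta\le2/5$, and if (G4) fails then $\beta\ge1/4$. When $M$ is definitely curved, we further have
\[
\beta=\begin{cases}
1/4&\text{if (G3) holds and (G4) fails},\\
0&\text{if (G4) holds}.
\end{cases}
\]
\end{theorem}

All five values are attained by inequivalent models (Section~\ref{sec:ex}). If one of the models is an exponential family, however, an exponent below $1/2$ forces exact equivalence.

\begin{corollary}
Let $N$ be $\cP_d$, or any exponential family on a finite set, with natural parameter $\theta\in\Theta=\bR^d$. Then $M$ and $N$ are statistically equivalent if and only if $\beta<1/2$ for every closed ball $K$.
\end{corollary}

\noindent\emph{Remark 1:}
\v{C}encov \cite{Chentsov} characterized the metric and the connections by their invariance under statistical equivalence; see also \cite{AJLS}. In the opposite direction, Nagaoka \cite{Nagaoka} proved that a model is equivalent to a simplex exactly when it is both an exponential and a mixture family. That paper is our starting point. Related classes of submanifolds are classified in \cite{OI,Ueno}.

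\medskip
\noindent\emph{Remark 2:}
That the Fisher metric governs first-order asymptotic equivalence is classical \cite{LeCam86}. Le Cam \cite{LeCam74} and Mammen \cite{Mammen86} measured the value of additional observations within one model. Mammen \cite{Mammen87} also studied the best local Gaussian approximation of an exponential family. Here two different models are compared to all orders of accuracy, and the unknown is the sample size.

\section{Some facts about conditions (G1)--(G4)}

We say that $M$ and $N$ have \emph{contact $(k,j)$} if the means $E_\theta[\ell_I]$ agree for $|I|\le k$ and the covariances ${\rm Cov}_\theta(\ell_I,\ell_J)$ agree for $|I|,|J|\le j$. Let $[I,J,\dots]$ denote the value of $E_\theta[\ell_I\ell_J\cdots]$ for $M$ minus its value for $N$.

\begin{lemma}\label{contact}
Conditions (G1), (G2), (G3) and (G4) are equivalent to contact $(2,1)$, $(3,1)$, $(4,2)$ and $(5,3)$, respectively.
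\end{lemma}

\begin{proof}
If a bracket vanishes on $K$, then so does its derivative
\begin{equation}\label{diff}
\partial_l[I,J,\dots]=[Il,J,\dots]+[I,Jl,\dots]+\dots+[I,J,\dots,l].
\end{equation}
From $[i]=0$ we get $[ij]=-[i,j]$, which settles (G1).

Under (G1), formula \eqref{diff} gives $[ij,k]=-[ijk]$ and $[i,j,k]=2[ijk]$. The $\alpha$-connections therefore differ by $-\alpha[ijk]$, which settles (G2).

Under (G2), all brackets with at most three indices vanish. The inner products of the components removed by $\Pi$ depend only on the corresponding moments. Hence the differences of the two tensors in (G3) are $[ij,kl]$ and
\[
[ij,kl]+[ij,k,l]=-[ijl,k]=[ijkl].
\]
This settles (G3), and (G4) follows.
\end{proof}

\section{Proof of the lower bounds}

Fix an interior point $\theta_0$ of $K$ and numbers $a>a'>1$. Suppose that, along an infinite sequence of $n$, we have $r=o(n)$ and both deficiencies are at most $n^{-a}$. We derive equalities at $\theta_0$, which extend to $K$ by continuity. From now on, a bar marks a quantity belonging to $N$.

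Call $y\in\cY^n$ \emph{typical} if its empirical distribution is within $n^{-1/2}\log n$ of $q_{\theta_0}$, and put $h_n=n^{-1/2}/\log n$. Take an optimal channel $W$ from $M$ to $N$, and replace all its atypical outputs by one fixed typical sequence. By Hoeffding's inequality, its error remains $O(n^{-a})$ for $|\theta-\theta_0|\le h_n$.

Let $X\sim p_{\theta_0}^{n+r}$ be the input and $Y$ the output, and define
\[
w(h)=\log\frac{p^{n+r}_{\theta_0+h}(X)}{p^{n+r}_{\theta_0}(X)}-\log\frac{q^n_{\theta_0+h}(Y)}{q^n_{\theta_0}(Y)} .
\]
Then $w_I:=\partial_Iw(0)=U_I-\bar U_I$, where $U_I=\sum_i\ell_I(X_i)$ and $\bar U_I=\sum_i\bar\ell_I(Y_i)$. The variables $n^{-1/2}(\bar U_I-nE_{\theta_0}\bar\ell_I)$ are $O(\log n)$, so their joint moments are within $O(n^{-a'})$ of those under $q^n_{\theta_0}$. Consequently
\begin{equation}\label{moments}
Ew_I=n[I]+O(r+1),\qquad w_I-Ew_I=O(\sqrt n)\ \text{ in every }L^k,\ k<\infty.
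\end{equation}
Also, the covariance matrices of $U/\sqrt n$ and $\bar U/\sqrt n$ converge to those of $(\ell_I)$ and $(\bar\ell_I)$.

Let $B_I=\partial_Ie^w(0)$. This is the sum, over the partitions of $I$, of the products of the $w_J$ attached to the blocks. For an exact channel, $e^w$ would be a conditional likelihood ratio, and Bartlett's identities would give $E[B_I|Y]=0$. They survive approximately.

\begin{lemma}\label{bartlett}
$E\bigl|E[B_I|Y]\bigr|=O(n^{|I|/2-a'})$.
\end{lemma}

\begin{proof}
For a function $F$ with $|F|\le1$, let
\[
\Phi(h)=E[F(Y)e^{w(h)}]=\sum_{y\text{ typical}}(Wp^{n+r}_{\theta_0+h})(y)\,F(y)\,\frac{q^n_{\theta_0}(y)}{q^n_{\theta_0+h}(y)} .
\]
For $|h|\le h_n$, the derivatives of order $j\ge0$ of the last ratio are $O(h_n^{-j})$. Those of $p^{n+r}_{\theta_0+h}$ have $L^1$ norm $O(n^{j/2})$. Replacing $Wp^{n+r}_{\theta_0+h}$ by $q^n_{\theta_0+h}$ makes the sum independent of $h$. Thus $x\mapsto\Phi(h_nx)-\Phi(0)$ is $O(n^{-a})$ on the unit ball and has bounded derivatives of each order.

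Its Taylor polynomial of degree $k-1$ is then $O(n^{-a})$ on the ball of radius $n^{-a/k}$. Hence $h_n^{|I|}\partial_I\Phi(0)=O(n^{-a+a|I|/k})$. Take $k$ large and $F={\rm sign}\,E[B_I|Y]$.
\end{proof}

Fix $v\in\bR^d$, and let $w_j$ and $B_j$ denote derivatives of order $j$ in the direction $v$. We have
\[
B_2=w_1^2+w_2,\quad B_3=w_1^3+3w_1w_2+w_3,\quad
B_4=w_1^4+6w_1^2w_2+3w_2^2+4w_1w_3+w_4 .
\]

\emph{$r=o(n)$ implies (G1).}
Lemma~\ref{bartlett} for $B_2$ gives
\[
0\le Ew_1^2=n(g-\bar g)(v,v)+O(r+1).
\]
So $g\ge\bar g$, and the reverse conversion gives equality. It follows that $Ew_1^2=O(r+1)$.

\medskip
\emph{$r=o(n^{2/3})$ implies (G2).}
Put $\omega_j=n^{-j/3}w_j$. Then $\omega_1\to0$ in $L^2$. By \eqref{moments}, we have $\omega_2\to0$, $\omega_3\to[vvv]$ and $\omega_4\to0$ in every $L^k$. Since $n^{-4/3}EB_4\to0$ and
\begin{equation}\label{young}
6|\omega_1^2\omega_2|\le\tfrac12\omega_1^4+18\omega_2^2,
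\end{equation}
we obtain $E\omega_1^4\to0$. Now $n^{-1}EB_3\to0$ gives $[vvv]=0$. As $v$ is arbitrary, we have contact $(3,1)$.

\medskip
\emph{$r=o(n^{1/2})$ implies (G3).}
This time put $\omega_j=n^{-j/4}w_j$. Again $\omega_1\to0$ in $L^2$. In every $L^k$, the variable $\omega_2$ is bounded, $\omega_3\to0$ and $\omega_4\to[vvvv]$. Since $n^{-1}EB_4\to0$, inequality \eqref{young} shows that $\omega_1$ is bounded in $L^4$. It therefore tends to $0$ in $L^3$, so $E[\omega_1^2\omega_2]\to0$ and
\[
E\omega_1^4+3E\omega_2^2\longrightarrow-[vvvv].
\]
Thus $[vvvv]\le0$, and the reverse conversion gives $[vvvv]=0$. It follows that $\omega_2\to0$ in $L^2$. By polarization, $U_I-\bar U_I=o(\sqrt n)$ in $L^2$ for $|I|\le2$. The limiting covariances coincide, and we have contact $(4,2)$.

\medskip
\emph{$\beta<1/4$ implies (G4).}
Let $r=\lceil n^\gamma\rceil$ with $\beta<\gamma<1/4$. Now $a$ is arbitrary, so the left side in Lemma~\ref{bartlett} is negligible. Put $\omega_I=n^{-|I|/4}w_I$. By (G3) and \eqref{moments}, in every $L^k$ we have $\omega_I=O(1)$ for $|I|=2$ and $\omega_I=O(n^{-1/4})$ for $|I|\ge3$. The polynomial $B_{2k}$ is $w_1^{2k}$ plus terms of lower degree in $w_1$. H\"older's inequality therefore shows that $\omega_1$ is also bounded in every $L^k$.

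Call a quantity \emph{small} if its absolute value is at most $n^{\gamma-1/2+o(1)}$. By H\"older's inequality and interpolation, a product of $\omega$'s has small $L^1$ norm as soon as two of its factors have small second moments. The second moment of $\omega_I$ is small for $|I|\ne2$. The identity for $B_4$, followed by polarization, shows that it is small for $|I|=2$ too. Every term of $B_I$ other than $w_I$ has at least two factors, whence
\[
E\bigl|E[\omega_I|Y]\bigr|\le n^{\gamma-1/2+o(1)}=o(n^{-1/4}).
\]
For $|I|=5$, this and \eqref{moments} give $[I]=0$. For $|I|\le3$, it gives $E[U_I|Y]=\bar U_I+o(\sqrt n)$ in $L^1$, and hence in $L^2$ by \eqref{moments}. Conditional expectation decreases covariance matrices. So the covariance matrix of $(\ell_I)_{|I|\le3}$ dominates that of $(\bar\ell_I)_{|I|\le3}$, and the reverse conversion gives equality.

All the lower bounds in Theorem~\ref{thm2} are now established.

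\medskip
\noindent\emph{Remark 3:}
The first three implications use only an error $n^{-a}$ with one fixed $a>1$. If (G1) is given, the second uses only one direction of conversion.

\section{Tools for constructing channels}\label{sec:tools}

Fix $0<\eta<1/36$ and $L>0$, and put
\[
\tau=n^{-\eta},\qquad\eps=n^{-1/2}.
\]
We write $f\approx f'$ if $\|f-f'\|_1$ is $O(n^{-L})$ up to a power of $\log n$, and likewise for numbers. Implied constants and the degrees of all polynomials may depend on $\eta$, $L$ and the models. They do not depend on $n$, on $\theta$, or on the base point $\theta_0\in K$. The standard normal density is denoted by $\phi$.

To \emph{draw from} a real function of integral one will mean to draw from its normalized positive part. The $L^1$ error of this replacement is twice the mass of the negative part. It is negligible for $\phi(1+Q)$ if the coefficients of the polynomial $Q$ are $O(n^{-c})$ with $c>0$. Such truncations of signed kernels are also used in \cite{LBP}.

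From $k$ observations we can estimate $\theta$ by a point $\hat\theta\in K$ whose distribution is nearest to the empirical one. Since the models are embedded,
\begin{equation}\label{pilot}
\Pr\{|\hat\theta-\theta|>x\}=O(e^{-ckx^2})\quad\text{uniformly for }\theta\in K.
\end{equation}
The next lemma is the globalization argument of Nussbaum \cite{Nussbaum}.

\begin{lemma}\label{local}
Suppose that for every $\theta_0\in K$ there is a channel $W$ with $Wp_\theta^{n+r}\approx q_\theta^n$ for $|\theta-\theta_0|\le\eps\log n$, where $r=O(n^\gamma)$. Then a single channel achieves this on all of $K$ with $O(n^\gamma)$ extra observations.
\end{lemma}

\begin{proof}
Divide the sample into two halves. Estimate $\theta$ from the first half, and convert the second by the channel attached to the estimate. By \eqref{pilot}, the joint law of the first half and the output is $\approx$ the product of a power of $p_\theta$ and a power of $q_\theta$. Now estimate $\theta$ from this output, and convert the first half in the same way.
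\end{proof}

The extra observations will be spent through the following lemma. Its proof uses Taylor expansion with sample splitting, a known method of bias reduction; see, e.g., \cite{KL}.

\begin{lemma}\label{simulate}
Let $1/n\le\rho\le1$ and $v=(p_\theta-p_{\theta_0})/\rho$. Let
\[
h_\theta(z)=\phi(z)(1+C(z))\exp\bigl(A(v)\cdot z-A_0(v)\bigr),
\]
where the polynomial $C$ has coefficients $O(\tau)$. Suppose that $A$ and $A_0$ vanish at $0$ and have bounded derivatives of each order on the unit ball of $\bR^{\cX}$. If $\int h_\theta\approx1$ for $|v|\le\tau$, then some channel turns $O(\rho^{-2}\tau^{-4})$ observations from $p_\theta$ into an output of density $\approx h_\theta$ for $|v|\le\tau$.
\end{lemma}

\begin{proof}
For a large fixed $k$, Taylor's formula gives $h_\theta\approx\phi\sum_{j\le k}Q_j(z)[v,\dots,v]$. Here $Q_j$ is a $j$-linear form, polynomial in $z$ with bounded coefficients, and $Q_0=1+C$. Since $\int h_\theta\approx1$, we may subtract terms constant in $z$ to arrange that $\int\phi Q_0=1$ and $\int\phi Q_j=0$ for $j\ge1$.

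Take $k$ independent batches of $\lceil\rho^{-2}\tau^{-4}\rceil$ observations, with empirical distributions $\hat p_i$, and put $\hat v_i=(\hat p_i-p_{\theta_0})/\rho$. Draw from $\phi\sum_jQ_j[\hat v_1,\dots,\hat v_j]$. This random function has integral one and the required expectation. Outside an event of negligible probability, all $|\hat v_i|\le2\tau$, and its negative part is negligible. On that event, its $L^1$ norm is bounded by a power of $n$.
\end{proof}

We next replace the sample by a smooth object. Splitting sample points in fixed proportions changes neither $\beta$ nor the invariants, so we assume $|\cX|=|\cY|=\nu+1$. Let $\xi=(\xi_1,\dots,\xi_\nu)$ be an orthonormal basis of the functions of mean zero in $L^2(p_{\theta_0})$. Put
\[
S=\eps\sum_{i=1}^n\xi(x_i),\qquad
t=\sqrt n\,E_{\theta_0}\Bigl[\xi\log\frac{p_\theta}{p_{\theta_0}}\Bigr],\qquad
\kappa=-nE_{\theta_0}\Bigl[\log\frac{p_\theta}{p_{\theta_0}}\Bigr],
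\]
so that $p^n_\theta=p^n_{\theta_0}e^{t\cdot S-\kappa}$. We consider all $\theta\in\Theta$ with $|\theta-\theta_0|\le\eps\log n$; for these, $|t|=O(\log n)$.

Let $\Sigma_0=n^{-1}(\log n)^2I$. For a matrix $\Sigma$ with $\Sigma_0\le\Sigma\le\tau^3I$, let $f=f_\theta$ be the density of the sum of $S$, under $p_\theta^n$, and an independent normal vector with mean $\Sigma t$ and covariance $\Sigma$. Put
\[
G(z)=\phi(z)\exp(t\cdot z-\kappa-\tfrac12t\cdot\Sigma t).
\]

\begin{lemma}\label{normal}
\begin{itemize}
\item[(a)] One channel maps every $f_\theta$ to $p^n_\theta$.
\item[(b)] Some channel turns $n+O(n\|\Sigma\|\tau^{-4})$ observations from $p_\theta$ into an output of density $\approx f_\theta$.
\item[(c)] $f\approx(1+C)G$ for a polynomial $C(z)$, independent of $\theta$, with coefficients $O(\eps+\|\Sigma\|)$. Moreover, $G$ is $\phi(z-t)$ times a constant $1+o(1)$.
\end{itemize}
\end{lemma}

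\begin{proof}
(a) The joint density of the sample and the sum $z$ is its value at $\theta_0$ times $\exp(t\cdot z-\kappa-\frac12t\cdot\Sigma t)$. So $z$ is sufficient.

(b) It suffices to generate a normal vector with mean $\Sigma^{1/2}t$ and covariance $I$ from the extra observations. Apply Lemma~\ref{simulate} with $\rho^{-2}=n\|\Sigma\|$, $A=\Sigma^{1/2}t$, $A_0=|A|^2/2$ and $C=0$.

(c) Let $\Psi(\zeta)=n\log E_{\theta_0}e^{\eps\zeta\cdot\xi}=\frac12\zeta\cdot\zeta+O(\eps|\zeta|^3)$. As $\kappa=\Psi(t)$, the last assertion follows. For complex $|\zeta|\le2\log^2n$, Taylor expansion gives
\[
\exp\bigl(\Psi(\zeta)+\tfrac12\zeta\cdot\Sigma\zeta-\tfrac12\zeta\cdot\zeta\bigr)=1+\hat C(\zeta)+O(n^{-L}),
\]
where the polynomial $\hat C$ has coefficients $O(\eps+\|\Sigma\|)$. Obtain $C$ from $\hat C$ by replacing each monomial with the corresponding Hermite polynomial. Then $\int e^{\zeta\cdot z}\phi C=e^{\zeta\cdot\zeta/2}\hat C(\zeta)$. Setting $\zeta=t+i\omega$, we see that the Fourier transforms of $f$ and $(1+C)G$ differ by $O(n^{-L}e^{-|\omega|^2/2})$ for $|\omega|\le\log^2n$.

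Both transforms have negligible absolute integrals outside this ball. For $(1+C)G$ this is clear. For $f$, the characteristic function of $S$ has modulus at most $e^{-c|\omega|^2}$ when $|\omega|\le c\sqrt n$, since $\xi$ is bounded and has covariance close to $I$. For larger $\omega$ we use the factor $e^{-\omega\cdot\Sigma\omega/2}$ and $\Sigma\ge\Sigma_0$. Hence $f-(1+C)G=O(n^{-L})$ uniformly in $z$. Finally, both functions have negligible $L^1$ norm outside $|z|\le\log^2n$.
\end{proof}

For $N$ we make the same construction, always with $\Sigma=\Sigma_0$. By Lemmas~\ref{local} and~\ref{normal}, a channel $T$ with $Tf\approx\bar f$ for each $\theta_0$ yields a conversion on $K$ whose number of extra observations is
\begin{equation}\label{cost}
O(n\|\Sigma\|\tau^{-4}).
\end{equation}

\section{Correction of an approximate channel}\label{sec:corr}

Assume contact $(k,j)$ with $k\ge2$ and $j\ge1$. At $\theta_0$, the centered functions $\ell_I$, $|I|\le j$, have the same Gram matrix in both models. We may therefore choose $\xi$ and $\bar\xi$ so that these functions have the same coordinates, and so that the first $d$ basis vectors span the scores. Split vectors accordingly as $z=(z_\top,z_\perp)\in\bR^d\times\bR^{\nu-d}$.

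Put $u=t_\top$. Then $\eps u$ is a coordinate system near $\theta_0$, and $|u|=O(\log n)$. The terms of degree $i$ in $u$ have coefficients $O(\eps^{i-1})$ in the expansions of $t$ and $\bar t$, and $O(\eps^{i-2})$ in those of $\kappa$ and $\bar\kappa$. We replace these four functions by Taylor polynomials of high degree, which does not affect $\approx$. In particular,
\begin{equation}\label{tperp}
t_\perp=\eps b(u)+(\text{terms of degree}\ge3),
\end{equation}
where the vector-valued quadratic form $b$ represents $\frac12H^{\rm e}$. The expansion of $\bar t-t$ has no terms of degree $\le j$, and that of $\bar\kappa-\kappa$ has none of degree $\le k$.

Choose two scales $\lambda,\mu$ satisfying
\begin{equation}\label{scales}
\tau^{-1}\le\mu\le\lambda,\qquad\eps\lambda\le\tau,\qquad\eps\lambda^2\le\mu .
\end{equation}
For a polynomial $P(z,u)=\sum c_{\gamma\gamma'}z^\gamma u^{\gamma'}$, in multi-index notation, define
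\[
\|P\|=\sum|c_{\gamma\gamma'}|\lambda^{|\gamma'|},\qquad
\|P\|_*=\|P\|+\mu\|P(\cdot,0)\|.
\]
We have $\|PQ\|\le\|P\|\|Q\|$, $\|PQ\|_*\le\|P\|_*\|Q\|$ and $\|t_\perp\|=O(\eps\lambda^2)$. The symbol $O_*(x)$ stands for a polynomial with $\|P\|_*=O(x)$.

Exponentials are handled as follows. Suppose that $R$ has degree at most two in $z$, with $\|R\|=O(1)$ and $\|R(\cdot,0)\|=O(\tau)$. For $|u|=O(\log n)$, its coefficients as a polynomial in $z$ are $O(\tau\log n)$. In a product with $G$ and a polynomial of bounded norm, $e^R$ can thus be replaced, up to $\approx$, by a partial sum of its series. That sum has norm $O(1)$. We make such replacements without further mention.

Lemma~\ref{normal}(c) now gives
\begin{equation}\label{target}
\bar f\approx(1+\bar C)\exp\bigl(\Delta+\tfrac12t\cdot(\Sigma-\Sigma_0)t\bigr)G,\qquad
\Delta=O_*(\eps^j\lambda^{j+1}+\eps^{k-1}\lambda^{k+1}),
\end{equation}
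where $\Delta=(\bar t-t)\cdot z-(\bar\kappa-\kappa)-\frac12(\bar t-t)\cdot\Sigma_0(\bar t+t)$ vanishes at $u=0$.

Let $J$ be the channel that adds a normal vector with mean $m$ and covariance $V={\rm diag}(V_\top,\mu^{-2}I)$. We require that the eigenvalues of $V_\top$ be of exact order $\lambda^{-2}$, and that
\begin{equation}\label{mean}
m_\top=0,\qquad\mu|m|^2\le\tau,\qquad\eps\lambda^2|m|\le1 .
\end{equation}
These imply $|m|\le\tau$ and $\|V(z-t)\|=O(1/\mu)$. Gaussian convolution gives $JG=e^{R_+}G$ and $J(e^{R_-}G)=G$, where
\begin{align}
R_\pm&=\tfrac12|z-t|^2-\tfrac12(z-t\mp m)\cdot(I\pm V)^{-1}(z-t\mp m)-\tfrac12\log\det(I\pm V)\notag\\
&=\pm\bigl(m\cdot z-m\cdot t+\tfrac12t\cdot Vt\bigr)+O_*(\tau).\label{R}
\end{align}
In particular, $\|R_\pm\|=O(1)$ and $\|R_\pm(\cdot,0)\|=O(\tau)$.

Regard $t$ for a moment as a free variable, and differentiate the two convolution identities with $\phi e^{t\cdot z}$ in place of $G$. The first and second $t$-derivatives of $R_\pm$ have norm $O(\tau)$, and the higher ones vanish. Hence, for every polynomial $Q$,
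\begin{equation}\label{J}
J^{\pm1}(QG)=e^{R_\pm}\bigl(Q+O_*(\tau\|Q\|_*)\bigr)G .
\end{equation}
With the lower sign, this means that $J$ maps the right side to $QG$.

The next lemma shows that an error which is small in the norm $\|\cdot\|_*$ can be removed to all orders.

\begin{lemma}\label{correct}
Let $T_0=(1-\sigma)T_1+\sigma J$, where $T_1$ is a channel and $1/n\le\sigma\le1$. If $\bar f-T_0f\approx PG$ with $P=O_*(\sigma\tau)$, then there is a channel $T$ with $Tf\approx\bar f$.
\end{lemma}

\begin{proof}
By \eqref{J}, $PG\approx J(P'G)$ for some $P'=O_*(\sigma\tau)$. Channels preserve integrals, so $\int P'G\approx0$. The Proposition in the Appendix provides polynomials $d_\gamma(z)$, \emph{independent of $u$}, such that
\begin{equation}\label{div}
P'G\approx\sum_{\gamma\ne0}\partial^\gamma(d_\gamma G),\qquad
\|d_\gamma\|=O\bigl(\sigma\tau\lambda^{-|\gamma_\top|}\mu^{-|\gamma_\perp|}\bigr).
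\end{equation}
Put $F=(1+C)G$. After multiplying $d_\gamma$ by a partial sum of the geometric series for $(1+C)^{-1}$, we may replace $d_\gamma G$ by $d_\gamma F$ in \eqref{div}.

Let $\phi_J$ be the density of the noise added by $J$. On input $z$, let $T$ act as $T_1$ with probability $1-\sigma$. With probability $\sigma$, let it add a vector $y$ drawn from
\[
\phi_J(y)+\sigma^{-1}\sum_{\gamma\ne0}d_\gamma(z)\,\partial^\gamma\phi_J(y).
\]
This function has integral one. By \eqref{div} and the choice of $V$, it equals $\phi_J(1+Q)$, where $Q$ is a polynomial in $z$ and $V^{-1/2}(y-m)$ with coefficients $O(\tau)$. Its negative part is therefore negligible for $|z|\le\log^2n$. Larger $z$ contribute negligibly under $|F|$. Consequently,
\[
Tf\approx TF\approx T_0F+J\sum_{\gamma\ne0}\partial^\gamma(d_\gamma F)\approx T_0f+PG\approx\bar f.\qedhere
\]
\end{proof}

\section{Proof of the upper bounds}

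In each case below, $L$ is arbitrary and $\eta$ is arbitrarily small. The hypotheses are symmetric in $M$ and $N$, so it suffices to convert $M$ into $N$.

\subsection{The bound $1$}

Estimate $\theta$ by $\theta_0$ from $\lceil n\tau^{-4}\rceil$ observations. With $\rho=\eps$, the condition $|v|\le\tau$ of Lemma~\ref{simulate} fails with negligible probability. Near $K$, the parameter $\theta$ is the restriction of a smooth function of $p_\theta\in\bR^{\cX}$. Moreover, $\eps\bar t$ vanishes at $\theta_0$, and $\eps^2\bar\kappa$ vanishes there together with its gradient. Thus $\bar t$ and $\bar\kappa$ have bounded derivatives as functions of $v$.

Lemma~\ref{simulate} now generates $(1+\bar C)\bar G\approx\bar f$ from $O(n\tau^{-4})$ fresh observations. By Lemma~\ref{normal}(a), $\beta\le1$ for every pair of models.

\subsection{The bounds $2/3$, $1/2$ and $2/5$}

We show that contact $(k,j)$ with $2\le k\le2j+1$ implies $\beta\le2/(k+1)$. By Lemma~\ref{contact}, this gives the bounds under (G1), (G2) and (G3). Take
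\[
\lambda=\mu=\tau n^{\frac12-\frac1{k+1}},\qquad m=0,\qquad V=\lambda^{-2}I,\qquad\Sigma=\Sigma_0+V,\qquad\sigma=1.
\]
Conditions \eqref{scales} and \eqref{mean} hold. We have $\eps^{k-1}\lambda^{k+1}=\tau^{k+1}$ and $\eps^j\lambda^{j+1}\le\tau^{j+1}$, so $\Delta=O_*(\tau)$. The polynomials $C$ and $\bar C$ are $O_*(\eps\lambda+1/\lambda)$, hence $O_*(\tau)$.

By \eqref{target}, \eqref{R} and \eqref{J}, each of $\bar f$ and $Jf$ is $\approx$ a function of the form
\[
e^{t\cdot Vt/2}\bigl(1+O_*(\tau)\bigr)G .
\]
Their difference is $\approx O_*(\tau)G$, and Lemma~\ref{correct} applies. The cost \eqref{cost} is $O(n^{2/(k+1)+6\eta})$.

\subsection{The bounds $1/4$ and $0$}

Assume (G3), and let $M$ be definitely curved. Then so is $N$, since this property depends only on $E_\theta[H^{\rm e}_{ij}H^{\rm e}_{kl}]$. The idea is to apply $J$ only rarely. Its noise in $z_\top$ is balanced by a shift of $z_\perp$, which lowers the observed information.

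By \eqref{tperp} and compactness, there is a unit vector $e\in\bR^{\nu-d}$ with $e\cdot b(u)\ge c|u|^2$, where $c>0$ does not depend on $\theta_0$. Take
\[
\lambda=n^{1/4}\tau^{-1},\qquad\mu=\tau^{-3},\qquad m=(0,\tau^2e),
\]
and define $V_\top$ and a polynomial $Z$ of norm $O(1)$ by
\[
Z=\tfrac12u\cdot V_\top u=\lambda^{-2}e\cdot b(u).
\]
Since $\eps\lambda^2=\tau^{-2}$, conditions \eqref{scales} and \eqref{mean} hold. Put
\[
\sigma=\begin{cases}n^{-1/4}\tau^{-7}&\text{if (G4) fails},\\ n^{-1/2}\tau^{-7}&\text{if (G4) holds},\end{cases}
\qquad\Sigma=\Sigma_0+\sigma\,{\rm diag}(V_\top,0).
\]
Note that $\sigma\le\tau^2$.

The bound on $\Delta$ in \eqref{target} is $O(n^{-1/4}\tau^{-5})$ for contact $(4,2)$, and $O(n^{-1/2}\tau^{-6})$ for contact $(5,3)$. In both cases $\Delta=O_*(\sigma\tau)$. Also, $C$ and $\bar C$ are $O_*(\eps\mu)$, hence $O_*(\sigma\tau)$. Therefore
\begin{equation}\label{t2}
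\bar f\approx\bigl(1+\sigma Z+O_*(\sigma\tau)\bigr)G .
\end{equation}

By \eqref{tperp}, we have $m\cdot t=Z+O_*(\eps\lambda)$. On the other hand,
\[
\tfrac12t\cdot Vt=Z+\tfrac12\tau^6|t_\perp|^2=Z+O_*(\tau^2).
\]
The two copies of $Z$ cancel in \eqref{R}, leaving $R_+=m\cdot z+O_*(\tau)$. As $(m\cdot z)^2=O_*(\tau)$, formula \eqref{J} gives
\[
Jf\approx\bigl(1+m\cdot z+O_*(\tau)\bigr)G .
\]
Let $T_1$ be the translation by $-\sigma m$. It multiplies $G$ by $\exp(\sigma m\cdot(t-z)-\frac12\sigma^2|m|^2)$, so
\[
T_1f\approx\bigl(1+\sigma Z-\sigma m\cdot z+O_*(\sigma\tau)\bigr)G .
\]
In the mixture $T_0=(1-\sigma)T_1+\sigma J$, the terms in $m\cdot z$ cancel up to $\sigma^2m\cdot z=O_*(\sigma^2/\tau)$. Since $\sigma\le\tau^2$, we obtain
\[
T_0f\approx\bigl(1+\sigma Z+O_*(\sigma\tau)\bigr)G .
\]
Comparison with \eqref{t2} shows that Lemma~\ref{correct} applies. The cost \eqref{cost} is $O(\sigma\sqrt n\,\tau^{-2})$. This is $O(n^{1/4+9\eta})$ in the first case and $O(n^{9\eta})$ in the second. The proof of Theorems~\ref{thm1} and~\ref{thm2} is complete.

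\section{Proof of the corollary and further examples}\label{sec:ex}

Statistical equivalence clearly gives $\beta=0$. Conversely, let $q_\theta=\exp(\bar c+\theta\cdot\bar F-\psi(\theta))$, and suppose that $\beta<1/2$ on every ball. Then (G3) holds on $\bR^d$, so $H^{\rm e}$ and $\Gamma^{(1)}$ vanish for $M$. Thus $\ell_{ij}$ is constant on $\cX$ and equals its mean $-g_{ij}=-\partial_i\partial_j\psi$. It follows that $p_\theta=\exp(c+\theta\cdot F-\psi(\theta))$ with the same $\psi$. By uniqueness of Laplace transforms, the sufficient statistics $F$ and $\bar F$ have the same law for every $\theta$. Hence the models are equivalent, which proves the Corollary.

The exponent $1$ obviously occurs, and the introductory example has exponent $2/3$. We realize the other values with $d=1$, taking for $K$ a short interval centered at $0$. Primes denote derivatives in $\theta$, and $s=p'/p$ is the score.

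\medskip
\emph{The exponents $1/2$ and $1/4$.}
Let $|\cX|=5$. Take the symmetric tridiagonal matrix with diagonal $(0,0,0,0,1)$ and adjacent entries $1$. At $\theta=0$, let the law of $s$ be its spectral measure at the first coordinate vector. The moments $m_j=\sum ps^j$, $0\le j\le4$, are then $(1,0,1,0,2)$. A unit vector $e\in L^2(p)$ orthogonal to $1,s,s^2,s^3$ satisfies $E[se^2]=1$.

For a large constant $c$, the conditions
\[
\sum pH=\sum psH=0,\quad\sum ps^2H=\tfrac13,\quad\sum ps^3H=-\tfrac14m_5,\quad\sum pH^2=c
\]
determine $H$ locally as a smooth function of $(p,s)$, after a choice of sign. Solve $p'=ps$ and $s'=H-1$. Then
\[
(m_0,\dots,m_4)'=(m_1,\ m_2-m_0,\ m_3-2m_1,\ m_4+1-3m_2,\ -4m_3),
\]
so these five moments stay constant. We obtain a definitely curved model with
\[
g=1,\qquad\Gamma^{(\alpha)}=0,\qquad E[H^{\rm e}H^{\rm e}]=c,\qquad E[H^{\rm e}H^{\rm m}]=c+\tfrac13 .
\]
Two different values of $c$ give $\beta=1/2$.

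One such model and its reflection $\theta\mapsto-\theta$ satisfy (G3). Differentiating $E[s'^2]=c+1$ gives ${\rm Cov}(s',s'')=-\frac12E[sH^2]$, which is $-c/2+O(\sqrt c)$ at $\theta=0$. The reflection reverses this sign, so that pair has $\beta=1/4$.

\medskip
\emph{The exponent $0$.}
Take a model $N$ on eight points such that, at $\theta=0$, the score has eight distinct values and $1,s,s^2,s^3,s^4,s',ss',s''$ are linearly independent. We seek another model for which
\[
m_1,\ \dots,\ m_5,\qquad\sum ps'^2,\qquad\sum pss'^2,\qquad\sum ps''^2
\]
are the same functions of $\theta$.

Differentiate the first five requirements twice and the next two once. This expresses the inner products of $s''$ with $1,s,\dots,s^4,s',ss'$ in terms of $(\theta,p,s,s')$. The last requirement then leaves two smooth choices for $s''$, and $N$ follows one of them. Let $M$ solve the differential equation given by the other choice, with the same initial $(p,s,s')$. It is normalized because $m_1=0$.

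If the highest derivative in a moment has order at least two and occurs linearly, it can be eliminated by \eqref{diff}. By induction, all brackets with at most five indices vanish. Together with the last requirement, this gives (G4). The models are definitely curved, so $\beta=0$. Yet they are inequivalent on every interval around $0$, because the laws of $(s,s'')$ at $0$ differ.

\section{Conclusion}

For smooth models on finite sets with a compact parameter region, the Fisher metric and the $\alpha$-connections form a complete invariant of an operational equivalence relation: mutual conversion with cost exponent below $2/3$. The embedding curvatures account for the next exponent, $1/2$, below which Nagaoka's class \cite{Nagaoka} of models equivalent to simplexes is rigid. For definitely curved models the classification ends after one more step. The exact exponent under (G3) without definite curvature, and the factors $n^{o(1)}$ in the cost, are not determined here.

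\section*{Appendix}

We keep the notation of Section~\ref{sec:corr} and assume \eqref{scales}. All derivatives are taken in $z$.

\begin{proposition}
Let $P(z,u)$ be a polynomial with $\|P\|_*=O(1)$ and $\int PG\,dz\approx0$ for $|u|\le1$. Then there are polynomials $d_\gamma$ in $z$ alone, with $|\gamma|$ bounded, such that
\[
PG\approx\sum_{\gamma\ne0}\partial^\gamma(d_\gamma G),\qquad
\sum_{\gamma\ne0}\|d_\gamma\|\lambda^{|\gamma_\top|}\mu^{|\gamma_\perp|}=O(\|P\|_*).
\]
\end{proposition}

\begin{proof}
Call an expression $\sum_{\gamma\ne0}\partial^\gamma(d_\gamma G)$ a \emph{derivative term}, and call the second sum above its \emph{size}. Put $\partial_i^*=z_i-\partial_i$. For a polynomial $Q(z)$ we have
\begin{equation}\label{basic}
t_iQG=\partial_i(QG)+(\partial_i^*Q)G .
\end{equation}

\emph{Step 1.}
Since $t_i=u_i$ for $i\le d$, repeated use of \eqref{basic} gives
\[
u^{\gamma'}QG=\sum_{\gamma\le\gamma'}\binom{\gamma'}{\gamma}\partial^\gamma\bigl(((\partial^*)^{\gamma'-\gamma}Q)\,G\bigr).
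\]
Hence $PG$ is a derivative term of size $O(\|P\|)$ plus $P_0(z)G$, where
\[
\|P_0\|=O\bigl(\|P(\cdot,0)\|+\|P\|/\lambda\bigr)=O(\|P\|_*/\mu).
\]

\emph{Step 2.}
The operators $\partial_i^*$ generate the Hermite polynomials. Expanding in $z_\perp$, we can thus write $P_0=Q_0(z_\top)+\sum_{i>d}\partial_i^*Q_i$ with all $\|Q_i\|=O(\|P_0\|)$. By \eqref{basic},
\[
P_0G=Q_0G-\sum_{i>d}\partial_i(Q_iG)+\Bigl(\sum_{i>d}t_iQ_i\Bigr)G .
\]
The middle sum is a derivative term of size $O(\mu\|P_0\|)$. The last polynomial vanishes at $u=0$ and has norm $O(\eps\lambda^2\|P_0\|)$. By Step~1, its product with $G$ is a derivative term of size $O(\mu\|P_0\|)$ plus $P_1(z)G$, where
\[
\|P_1\|=O(\eps\lambda\|P_0\|)=O(\tau\|P_0\|).
\]

\emph{Step 3.}
Apply Step~2 to $P_1$, and continue for $\lceil L/\eta\rceil$ rounds. The degrees remain bounded, and the final remainder is $\approx0$. So $PG$ is $\approx$ a derivative term of size $O(\|P\|_*)$ plus $Q(z_\top)G$ for some polynomial $Q$.

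Derivative terms have integral zero, and $G$ is $(1+o(1))\phi(z-t)$ with $t_\top=u$. The hypothesis therefore gives
\[
\int Q(z_\top)\,\phi(z_\top-u)\,dz_\top\approx0\qquad(|u|\le1).
\]
Convolution with $\phi$ is an invertible linear map on the polynomials of bounded degree. Hence the coefficients of $Q$ are $\approx0$, and $QG\approx0$.
\end{proof}

\end{document}
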